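\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\tH}{\widetilde{H}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\Res}{Res}

\title{Stable systems whose Loewner pencils are exponentially ill-conditioned for every choice of frequencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The noise bound of Drma\v{c} and Peherstorfer for Loewner rational interpolation requires a noise level below the reciprocal of the condition number of the Loewner pencil. This work determines how far that condition number can be lowered for a family of stable single-input-single-output systems of order $n$, sampled at $2n$ points on the imaginary axis. The optimum over all frequencies, partitions, and diagonal scalings is $\Delta^{1/2}$, up to factors $n^{O(1)}\exp(O((\log\Delta)^2/n))$. Here $\Delta$ is the dynamic range of the gain without its first-order roll-off, and the optimum can be exponential in $n$. The same systems are nevertheless easy to learn. At explicit frequencies, all relative noise of size up to $c/\log^2 n$ leaves the Loewner model stable and is amplified by at most $O(\log n)$.
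\end{abstract}

\section{Introduction}
The Loewner approach \cite{AA,MA} turns $2n$ values of a transfer function into a dynamical-system model of dimension $n$. Drma\v{c} and Peherstorfer \cite{DP} proved that, with high probability, relative Gaussian noise in these values causes an error that is at most linear in the standard deviation. Their theorem requires the standard deviation to be small compared with the reciprocal of the condition number of the Loewner pencil. They point out that this requirement depends on the interpolation points, on their partition into left and right points, and on the scaling of the pencil. They also suggest a componentwise analysis, and they leave open how much can be gained in these ways. This work shows that an exponential gap to the true noise tolerance can remain even if the frequencies, the partition, and a diagonal scaling are all chosen optimally.

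The influence of the points and of their partition is studied experimentally in \cite[Section~2.1]{Ion} and through pseudospectra in \cite{EI}. The work \cite{ZGA} compares the sensitivities of the poles to structured and unstructured perturbations, and \cite[Remark~4]{KG} lists the choice of the partition as an open question. Singular values of Loewner matrices decay rapidly if the left and right points lie in separated sets \cite{BT}. Interlacing removes this obstruction: for interlacing real points, the underlying Cauchy matrix is orthogonal after diagonal scaling \cite[proof of Theorem~4.4]{FNTB}. Exponential lower bounds for large classes of nodes are known for Vandermonde, Krylov, and Hankel matrices \cite{Bec,Pan}. We are not aware of an earlier lower bound for Loewner pencils that holds for all frequencies, partitions, and diagonal scalings and applies to systems that can be learned robustly.

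The contribution of this work is such a bound, together with a construction that attains it. Theorem~\ref{thm:bands} identifies the mechanism for an arbitrary system: two densely sampled bands in which the transfer function varies slowly force a condition number of about the square root of the ratio of their gains, however the points interlace. For the stable systems of Section~\ref{sec:family}, Theorem~\ref{thm:lower} shows that no choice of frequencies avoids this effect. Theorem~\ref{thm:upper} gives frequencies that attain the bound, up to the factors stated in the abstract, and shows that the model learned from them is robust to noise. In exponentially ill-conditioned cases, exponentially small relative errors in the \emph{entries} of the Loewner matrices can destroy stability for every choice of frequencies. At the frequencies of Theorem~\ref{thm:upper}, relative errors of size $c/\log^2 n$ in the \emph{data} cannot.

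\section{Loewner rational interpolation and its condition number}
This section fixes the notation and recalls the condition of \cite{DP}. We write $\|\cdot\|$ for the Euclidean and the spectral norm. Absolute values of, and inequalities between, vectors and matrices are meant entrywise.

\subsection{Loewner rational interpolation}
\label{sec:loewner}
Let $H$ be a scalar transfer function. Consider $2n$ distinct points that are not poles of $H$, partitioned into left points $\mu_1,\dots,\mu_n$ and right points $\gamma_1,\dots,\gamma_n$. The Loewner model has the matrices $\widehat E=-L$, $\widehat A=-L^{(s)}$, $\widehat B=(H(\mu_i))_i$, and $\widehat C=(H(\gamma_j))_j^T$, where
\[
L_{ij}=\frac{H(\mu_i)-H(\gamma_j)}{\mu_i-\gamma_j},\qquad
L^{(s)}_{ij}=\frac{\mu_iH(\mu_i)-\gamma_jH(\gamma_j)}{\mu_i-\gamma_j}.
\]
Its transfer function is $\widehat H(s)=\widehat C G(s)^{-1}\widehat B$, with the pencil $G(s)=s\widehat E-\widehat A$. If $H$ is strictly proper of order exactly $n$, with real or complex coefficients, then the Loewner model is a minimal realization of $H$; see \cite{MA} and \cite[Lemma~2.1]{ZGA}.

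The matrix $G(s)$ is the Loewner matrix of the function $z\mapsto(z-s)H(z)$. It splits as $G(s)=F_E+F_A$ with
\[
(F_E)_{ij}=\frac{(\mu_i-s)H(\mu_i)}{\mu_i-\gamma_j},\qquad
(F_A)_{ij}=-\frac{(\gamma_j-s)H(\gamma_j)}{\mu_i-\gamma_j}.
\]

\subsection{Noisy transfer-function values}
Let the $k$-th of the $2n$ values be multiplied by $1+\delta_k$, and let $\tH$ be the transfer function of the resulting Loewner model. In the Gaussian noise model of \cite{DP}, $\delta_k=\sigma\epsilon_k$, where the real and imaginary parts of $\epsilon_1,\dots,\epsilon_{2n}$ are independent standard normal variables. By \cite[Theorem~1]{DP}, the bound $|\tH(s)-\widehat H(s)|\le C_s\sigma$ holds with probability at least $1-4e^{-n/2}$ if
\[
0<\sigma<\frac1{\kappa_2(G)}\min\left\{\frac{\|G\|}{4\sqrt n(\|F_E\|+\|F_A\|)},\frac{\|\widehat B\|}{4\sqrt n\|\widehat B\|_\infty}\right\},
\]
where $G=G(s)$ and $\kappa_2(G)=\|G\|\|G^{-1}\|$. The first term in the minimum is at most $1/(4\sqrt n)$, and the second is at least $1/(4\sqrt n)$. For $\sigma>0$, the condition is therefore equivalent to
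\begin{equation}\label{eq:DP}
4\sqrt n\,\sigma\,\chi<1,\qquad \chi=\|G^{-1}\|(\|F_E\|+\|F_A\|)\ge\kappa_2(G).
\end{equation}

\subsection{Diagonal scaling and componentwise analysis}
A diagonal scaling replaces $G$, $F_E$, $F_A$ in \eqref{eq:DP} by $D_1GD_2$, $D_1F_ED_2$, $D_1F_AD_2$, with nonsingular diagonal matrices $D_1,D_2$. We set
\[
\kappa_*(G)=\inf_{D_1,D_2}\kappa_2(D_1GD_2),\qquad
\varrho(G)=\text{spectral radius of }|G^{-1}||G|.
\]
The number $\varrho(G)$ is a lower bound on the componentwise condition number $\||G^{-1}||G|\|_\infty$. The first claim below is due to Bauer \cite{Bau}. The second is a complex version, with a weaker constant, of a theorem of Rump \cite{Rum}. We include a proof for completeness.

\begin{proposition}\label{prop:comp}
Let $G\in\C^{n\times n}$ be nonsingular and $n\ge2$. Then $\kappa_*(G)\le n\varrho(G)$. Moreover, there are $\theta_{ij}\in\C$ with $|\theta_{ij}|\le n^2/\varrho(G)$ such that the matrix with entries $G_{ij}(1+\theta_{ij})$ is singular.
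\end{proposition}

\begin{proof}
Write $\varrho=\varrho(G)$ and let $\varrho'>\varrho$. The vector $u=(\varrho'I-|G^{-1}||G|)^{-1}(1,\dots,1)^T$ is positive and satisfies $|G^{-1}||G|u\le\varrho'u$. Hence $Z=\diag(|G|u)^{-1}G\diag(u)$ has $\|Z\|_\infty=1$ and $\|Z^{-1}\|_\infty\le\varrho'$. This gives $\kappa_2(Z)\le n\varrho'$ and the first claim.

Let $v\ge0$, $v\ne0$, satisfy $|G^{-1}||G|v=\varrho v$. Let $b$ have $|b|=|G|v$ and independent uniformly distributed phases, and set $x=G^{-1}b$. For each $j$, one of the $n$ terms of $x_j=\sum_i(G^{-1})_{ji}b_i$ has modulus at least $\varrho v_j/n$. Conditioning on the other terms shows that $|x_j|<\varrho v_j/n^2$ has probability at most $\arcsin(1/n)/\pi\le1/(2n)$. Thus some choice of phases gives $|x|\ge\varrho v/n^2$. For this choice, $x\ne0$ and $|Gx|=|G|v\le(n^2/\varrho)|G||x|$. As in \cite{OP}, take
\[
\theta_{ij}=-\frac{(Gx)_i}{(|G||x|)_i}\,\frac{\overline{G_{ij}x_j}}{|G_{ij}x_j|},
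\]
with $\theta_{ij}=0$ if $G_{ij}x_j=0$. The perturbed matrix then annihilates $x$.
\end{proof}

\section{Bounding the condition number for all choices of frequencies}
We first bound $\kappa_*$ for points that sample two bands densely. We then construct systems for which every other choice of frequencies is at least as bad. The key result is Theorem~\ref{thm:lower}.

\subsection{Two bands with different gains}
The following bound holds for every Loewner matrix. Its proof uses the truncated expansion of the Cauchy kernel that underlies the fast multipole method \cite{GR}. The point is that the remainder is a diagonal scaling of the matrix itself, so nothing has to be known about $D_1$ and $D_2$.

\begin{theorem}\label{thm:bands}
Let $\Gamma\in\C^{n\times n}$ be nonsingular, with entries $\Gamma_{ij}=(g(x_i)-g(y_j))/(x_i-y_j)$ for distinct points $x_i,y_j\in\C$. Let $o_1,o_2\in\C$ and $r>0$, and define
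\[
I_\nu=\{i:|x_i-o_\nu|\le r\},\qquad J_\nu=\{j:|y_j-o_\nu|\le2r\},\qquad \nu=1,2.
\]
Assume that $I_1$ and $I_2$ each have more than $2K$ elements, for an integer $K\ge1$. Let $a_1,a_2,b>0$ be such that $|\Gamma_{ij}|\le a_\nu$ on $I_\nu\times J_\nu$, and $|\Gamma_{ij}|\ge b$ on $I_1\times J_2$ and on $I_2\times J_1$. Then
\[
\kappa_*(\Gamma)\ge\min\left\{2^{K-1},\ \frac{b}{2n\sqrt{a_1a_2}}\right\}.
\]
\end{theorem}

\begin{proof}
Let $Z=\diag(u)\Gamma\diag(v)$ be a diagonal scaling, normalized so that $\|Z^{-1}\|=1$. Set $\kappa=\|Z\|$ and assume $\kappa<2^{K-1}$. Fix $\nu$ and write $o=o_\nu$. Because $|I_\nu|>2K$, there is a unit vector $\xi$ supported on $I_\nu$ with
\[
\sum_i\xi_iu_i(x_i-o)^k=\sum_i\xi_iu_ig(x_i)(x_i-o)^k=0,\qquad k=0,\dots,K-1.
\]
For $j\notin J_\nu$, insert the identity
\[
\frac1{x_i-y_j}=-\sum_{k=0}^{K-1}\frac{(x_i-o)^k}{(y_j-o)^{k+1}}+\left(\frac{x_i-o}{y_j-o}\right)^K\frac1{x_i-y_j}
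\]
into $\xi^TZ$. The finite sum drops out, and we obtain
\[
(\xi^TZ)_j=(y_j-o)^{-K}\sum_i\xi_i(x_i-o)^KZ_{ij}.
\]
The components of $\xi^TZ$ outside $J_\nu$ therefore have norm at most $2^{-K}\kappa<1/2$. Since $\|\xi^TZ\|\ge1$, the set $J_\nu$ is not empty and the block $I_\nu\times J_\nu$ of $Z$ has norm at least $1/2$. With $U_\nu=\max_{i\in I_\nu}|u_i|$ and $W_\nu=\max_{j\in J_\nu}|v_j|$, this gives
\[
n\,U_\nu W_\nu a_\nu\ge\tfrac12,\qquad\nu=1,2.
\]
The other two blocks give $\kappa\ge U_1W_2b$ and $\kappa\ge U_2W_1b$. Multiplying these inequalities yields $\kappa^2\ge b^2/(4n^2a_1a_2)$.
\end{proof}

To read this for an arbitrary system, take points on the imaginary axis and $g(z)=(z-s)H(z)$. Consider two bands of equal width inside a segment of length $W$, each with more than $2K$ left points in its middle half. Suppose that $|g|\ge M_1$ on the first band, that $|g|\le M_2\le M_1/2$ on the second, and that $|g'|\le NM_\nu/W$ on band $\nu$. Then, for nonsingular $G(s)$,
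\[
\kappa_*(G(s))\ge\min\left\{2^{K-1},\frac{\sqrt{M_1/M_2}}{4nN}\right\}.
\]

\subsection{A family of stable systems}
\label{sec:family}
The map $\zeta(z)=(z+1)/(z-1)$ sends the imaginary axis into the unit circle $\T$ and the open left half-plane onto the open unit disc. Fix a real polynomial $p$ of degree $d\ge1$ with $p(0)=1$ and without zeros in the closed unit disc. For positive integers $m$ and $n$, define
\begin{equation}\label{eq:family}
H(z)=\frac{\Psi(\zeta(z))}{z-1},\qquad \Psi(\zeta)=\zeta^{-n}R(\zeta)^2,\qquad R=p^m.
\end{equation}
Below, $c$, $C$, and their indexed versions are positive constants that depend only on $p$; the unindexed ones may change from line to line. We assume $1\le m\le c_0n$, where $c_0$ is small enough that
\begin{equation}\label{eq:standing}
384\,dm\le n,\qquad 4m\max_\T|p'/p|\le n.
\end{equation}
The constant $c_0$ is reduced once more in the proof of Theorem~\ref{thm:lower}.

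The function $H$ is real and strictly proper, and its only pole is $z=-1$, of order $n$. Thus $H$ is the transfer function of a stable system of order $n$, and $\widehat H=H$ for every choice of points. Without the first-order roll-off $1/|z-1|$, its gain has the dynamic range
\[
\Delta=\frac{\max_\T|\Psi|}{\min_\T|\Psi|}=\lambda^{2m},\qquad \lambda=\frac{\max_\T|p|}{\min_\T|p|}>1.
\]

\subsection{Structure of the Loewner matrices}
Let $s$ and the interpolation points lie on the imaginary axis. Set $x_i=\zeta(\mu_i)$, $y_j=\zeta(\gamma_j)$, and $w=\zeta(s)$, which all lie on $\T$, and define
\[
g(\zeta)=(\zeta-w)\Psi(\zeta),\qquad \Gamma_{ij}=\frac{g(x_i)-g(y_j)}{x_i-y_j}.
\]
From $\zeta(z)-\zeta(z')=-2(z-z')/((z-1)(z'-1))$ we obtain
\begin{equation}\label{eq:cayley}
G(s)=(s-1)\diag(\mu_i-1)^{-1}\,\Gamma\,\diag(\gamma_j-1)^{-1}.
\end{equation}
The same factors relate $F_E$ and $F_A$ to the matrices with entries $g(x_i)/(x_i-y_j)$ and $-g(y_j)/(x_i-y_j)$. In particular, $\kappa_*(G(s))=\kappa_*(\Gamma)$.

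Let $X=(x_i^k)$ and $Y=(y_j^k)$ be the Vandermonde matrices, with column index $k=0,\dots,n-1$. For a list $x$ of points, write $V(x)=\prod_{i<i'}|x_i-x_{i'}|$. The next lemma is an instance of Fiedler's correspondence between Loewner and Hankel matrices \cite{Fie}.

\begin{lemma}\label{lem:hankel}
Let $\alpha$ and $\beta$ be polynomials of degree $n$ with zeros $x_1,\dots,x_n$ and $y_1,\dots,y_n$, respectively. Then
\begin{equation}\label{eq:hankel}
X^T\diag(\alpha'(x_i))^{-1}\,\Gamma\,\diag(\beta'(y_j))^{-1}Y=(h_{k+l})_{k,l=0}^{n-1},\qquad
h_k=-\Res_{\zeta=0}\frac{\zeta^kg(\zeta)}{\alpha(\zeta)\beta(\zeta)}.
\end{equation}
Moreover, $|\det\Gamma|=V(x)V(y)$.
\end{lemma}

\begin{proof}
Lagrange interpolation gives $\sum_jy_j^l/(\beta'(y_j)(\zeta-y_j))=\zeta^l/\beta(\zeta)$ for $l<n$, and likewise for $\alpha$. Hence the $(k,l)$ entry on the left of \eqref{eq:hankel} is
\[
\sum_i\frac{x_i^{k+l}g(x_i)}{\alpha'(x_i)\beta(x_i)}+\sum_j\frac{y_j^{k+l}g(y_j)}{\alpha(y_j)\beta'(y_j)}.
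\]
This is the sum of the residues of $\zeta^{k+l}g/(\alpha\beta)$ at the $2n$ points. That function is $O(\zeta^{-2})$ at infinity, because $g$ is bounded there, and its only other possible pole is $0$. This proves \eqref{eq:hankel}.

We have $h_k=0$ for $k\ge n$ and $h_{n-1}=w/(\alpha(0)\beta(0))$. For monic $\alpha$ and $\beta$, the Hankel matrix is thus anti-triangular with anti-diagonal entries of modulus one. Taking determinants in \eqref{eq:hankel}, with $|\det X|=V(x)$ and $\prod_i|\alpha'(x_i)|=V(x)^2$ and the same identities for $y$, gives the second claim.
\end{proof}

\subsection{Bounding the condition number from below}
If $T_k$ is a monic polynomial of degree $k$ for $k=0,\dots,N-1$, then Hadamard's inequality gives
\begin{equation}\label{eq:hadamard}
V(x_1,\dots,x_N)=|\det(T_k(x_i))|\le N^{N/2}\prod_{k=0}^{N-1}\max_i|T_k(x_i)|.
\end{equation}
In particular, $V(x),V(y)\le n^{n/2}$. The bound improves if the points leave a gap.

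\begin{lemma}\label{lem:gap}
Let $0<\ell\le1$, $n\ge8$, and $2K\le n/2$. If an arc of $\T$ of length $2\ell$ contains at most $2K$ of the points $x_1,\dots,x_n\in\T$, then
\[
V(x)\le2^{(2K+1)n}\,n^{n/2}\,e^{-\ell^2n^2/128}.
\]
\end{lemma}

\begin{proof}
Rotate the arc so that its center is $-1$. The $N\ge n/2$ points outside the arc satisfy $\zeta+1/\zeta\in[-2\cos\ell,2]$. On this interval, the monic Chebyshev polynomial $t_j$ of degree $j$ is bounded by $2\cos^{2j}(\ell/2)$. Apply \eqref{eq:hadamard} to these $N$ points, with $T_{2j}=\zeta^jt_j(\zeta+1/\zeta)$ and $T_{2j+1}=\zeta T_{2j}$. We have $\sum_{k<N}2\lfloor k/2\rfloor\ge N^2/4\ge n^2/16$ and $\cos(\ell/2)\le e^{-\ell^2/8}$. So the points outside the arc contribute at most $2^nn^{n/2}e^{-\ell^2n^2/128}$ to $V(x)$. There are at most $2Kn$ other factors, each at most $2$.
\end{proof}

A small determinant implies a large condition number only if enough entries are not small. The following lemma shows that cancellation in $g(x_i)-g(y_j)$ cannot be exploited.

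\begin{lemma}\label{lem:det}
There is a constant $C_1$ such that, for all distinct $x_i,y_j\in\T$ and all $w\in\T$,
\[
\kappa_*(\Gamma)\ge\tfrac12\min\left\{\lambda^m,\ e^{-C_1m}\big(V(x)V(y)\big)^{-1/n}\right\}.
\]
\end{lemma}

\begin{proof}
Let $\varepsilon=\max_\pi\min_i|g(x_i)-g(y_{\pi(i)})|$, where $\pi$ ranges over all permutations. Then $\varepsilon>0$, because $\Gamma$ is nonsingular. Let $Z=D_1\Gamma D_2$ be a diagonal scaling. For an optimal $\pi$, we have
\[
\|Z\|^n\ge\prod_i|Z_{i\pi(i)}|\ge|\det(D_1D_2)|(\varepsilon/2)^n,\qquad\|Z^{-1}\|^n\ge1/|\det Z|.
\]
With Lemma~\ref{lem:hankel}, it follows that
\begin{equation}\label{eq:matching}
\kappa_*(\Gamma)\ge\frac\varepsilon2\big(V(x)V(y)\big)^{-1/n}.
\end{equation}

It remains to treat small $\varepsilon$. No permutation has all differences larger than $\varepsilon$. By the Frobenius--K\"onig theorem, there are nonempty index sets $I$ and $J$ with $|I|+|J|=n+1$ and $|g(x_i)-g(y_j)|\le\varepsilon$ on $I\times J$. One of them has $N>n/2$ elements. The argument is symmetric, so let this be $I$. Fix $j\in J$ and set $t=|g(y_j)|$. Then
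\[
\big||g(x_i)|^2-t^2\big|\le2\varepsilon\max_\T|g|,\qquad i\in I.
\]
On $\T$, the function $|g|^2=|(\zeta-w)R^2|^2$ is a Laurent polynomial of degree $q=2dm+1$. Its coefficient of $\zeta^q$ has modulus $|p_d|^{2m}$, where $p_d$ is the leading coefficient of $p$. Dividing $\zeta^q(|g|^2-t^2)$ by this coefficient gives a monic polynomial $T$ of degree $2q$ with
\[
|T(x_i)|\le e^{C_2m}\varepsilon,\qquad i\in I.
\]

Apply \eqref{eq:hadamard} to the points indexed by $I$, with $T_k=\zeta^{k\bmod2q}\,T^{\lfloor k/(2q)\rfloor}$. Bound all other factors of $V(x)V(y)$ by $2$. This yields
\[
V(x)V(y)\le e^{2n^2}(e^{C_2m}\varepsilon)^S,\qquad S=\sum_{k<N}\left\lfloor\frac k{2q}\right\rfloor.
\]
By \eqref{eq:standing}, we have $N\ge8q+2$ and $q\le3dm$, and therefore
\[
S\ge\frac{N(N-1)}{4q}-N\ge\frac{N^2}{8q}\ge\frac{n^2}{96dm}\ge4n.
\]
Hence $V(x)V(y)\le(e^{C_3m}\varepsilon)^S$ with $C_3=C_2+192d$. Set $C_1=\max\{2C_3,\log\lambda\}$. If $\varepsilon\le e^{-C_1m}$, then $V(x)V(y)\le\varepsilon^{S/2}\le\varepsilon^{2n}$, and \eqref{eq:matching} gives $\kappa_*(\Gamma)\ge1/(2\varepsilon)\ge\lambda^m/2$. If $\varepsilon>e^{-C_1m}$, the claim follows directly from \eqref{eq:matching}.
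\end{proof}

\begin{theorem}\label{thm:lower}
There are constants $c_0,c,C>0$, depending only on $p$, with the following property. Let $H$ be given by \eqref{eq:family} with $1\le m\le c_0n$. For all $2n$ distinct points on the imaginary axis, every partition into $n$ left and $n$ right points, and every $s\in\ii\R$,
\begin{equation}\label{eq:lower}
\kappa_*(s\widehat E-\widehat A)\ge c\,n^{-5/2}\,\Delta^{1/2}\,e^{-Cm^2/n}.
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:cayley}, it suffices to bound $\kappa_*(\Gamma)$. Set $K=\lceil m\log_2\lambda\rceil$, so that $2^K\ge\lambda^m=\Delta^{1/2}$ and $K\le Cm$. Choose $C_4\ge1$ so large that, for all $m\ge1$,
\[
C_4^2m/128\ge C_1m+(2K+1)\log2+m\log\lambda,
\]
and set $\ell=C_4\sqrt{m/n}$. Reduce $c_0$ so that $\ell\le1/10$ and $2K\le n/2$.

Suppose first that some arc of length $2\ell$ contains at most $2K$ of the points $x_i$. Lemma~\ref{lem:gap}, the bound $V(y)\le n^{n/2}$, and the choice of $C_4$ give
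\[
\big(V(x)V(y)\big)^{-1/n}\ge e^{C_1m}\lambda^m/n.
\]
Lemma~\ref{lem:det} then yields $\kappa_*(\Gamma)\ge\lambda^m/(2n)$, which implies \eqref{eq:lower}.

Suppose now that every arc of length $2\ell$ contains more than $2K$ of the $x_i$. We apply Theorem~\ref{thm:bands} with $r=\ell$. Let $o_2\in\T$ be a point where $|p|$ is minimal. Consider the two points at angular distance $4\ell$ from a point where $|p|$ is maximal. At least one of them has angular distance at least $4\ell$ from $w$; call it $o_1$. Let $B_\nu$ be the arc of length $6\ell$ centered at $o_\nu$. It contains all points of $\T$ within distance $2\ell$ of $o_\nu$, and hence all points indexed by $I_\nu$ and $J_\nu$.

Write $\Psi_+$ and $\Psi_-$ for the maximum and the minimum of $|\Psi|$ on $\T$. The smooth function $\theta\mapsto\log|p(e^{\ii\theta})|$ has vanishing derivative at its extrema. Hence, with $\vartheta=e^{-C_5m\ell^2}$,
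\[
|\Psi|\ge\vartheta\Psi_+\ \text{ on }B_1,\qquad|\Psi|\le\Psi_-/\vartheta\ \text{ on }B_2.
\]
Since $|\zeta-w|\ge\ell/2$ on $B_1$, we obtain
\[
|g|\ge M_1:=\ell\vartheta\Psi_+/2\ \text{ on }B_1,\qquad|g|\le M_2:=2\Psi_-/\vartheta\ \text{ on }B_2.
\]
By \eqref{eq:standing}, $|\Psi'/\Psi|\le3n/2$ on $\T$, and so $|g'|\le4n|\Psi|$. An arc of length at most $\pi$ is at most $\pi/2$ times as long as its chord. Integrating $g'$ along $B_\nu$ therefore shows that we may take
\[
a_1=2\pi n\Psi_+,\qquad a_2=2\pi n\Psi_-/\vartheta.
\]
If $M_1\ge2M_2$, we may take $b=M_1/4$, and Theorem~\ref{thm:bands} gives
\begin{equation}\label{eq:final}
\kappa_*(\Gamma)\ge\min\left\{\frac{\lambda^m}2,\ \frac{\ell\,\vartheta^{3/2}\lambda^m}{32\pi n^2}\right\}.
\end{equation}
If $M_1<2M_2$, then $\ell\vartheta^2\lambda^{2m}<8$. The second term in \eqref{eq:final} is then less than one, so \eqref{eq:final} holds trivially. Finally, $\ell\ge n^{-1/2}$ and $m\ell^2=C_4^2m^2/n$, which turns \eqref{eq:final} into \eqref{eq:lower}.
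\end{proof}

\begin{corollary}\label{cor:lower}
Under the assumptions of Theorem~\ref{thm:lower}, set $\tau_*=\Delta^{-1/2}e^{Cm^2/n}$. The following statements hold for all points on the imaginary axis, every partition, and every $s\in\ii\R$.
\begin{enumerate}
\item[(a)] Condition \eqref{eq:DP}, after any diagonal scaling, requires $\sigma\le Cn^2\tau_*$.
\item[(b)] The componentwise condition number of $s\widehat E-\widehat A$ is at least $c\,n^{-7/2}/\tau_*$.
\item[(c)] There are relative perturbations of the entries of $L$ and $L^{(s)}$, of size at most $Cn^{11/2}\tau_*$, after which $s\widehat E-\widehat A$ is singular.
\end{enumerate}
\end{corollary}

\begin{proof}
Statement (a) follows from $\chi\ge\kappa_2$ and \eqref{eq:lower}. Statements (b) and (c) follow from \eqref{eq:lower} and Proposition~\ref{prop:comp}. For (c), multiply both $L_{ij}$ and $L^{(s)}_{ij}$ by $1+\theta_{ij}$.
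\end{proof}

\subsection{Attaining the bound and bounding the error due to noise}
\label{sec:design}
Let $\Phi(\theta)$ be a continuous argument of $\Psi(e^{\ii\theta})$. It decreases by $2\pi n$ over one period, and $n/2\le-\Phi'\le3n/2$ by \eqref{eq:standing}. Thus there are exactly $n$ points $x_i\in\T$ where $\Psi/|\Psi|=\ii$, and exactly $n$ points $y_j\in\T$ where $\Psi/|\Psi|=-\ii$. The two sets interlace, and neighboring points have angular distance at least $2\pi/(3n)$. None of them equals $1$, because $\Psi(1)$ is real. We take $\mu_i=\zeta^{-1}(x_i)$ and $\gamma_j=\zeta^{-1}(y_j)$. These are the $2n$ points of the imaginary axis at which $(z-1)H(z)$ is purely imaginary.

\begin{theorem}\label{thm:upper}
Let $H$ be given by \eqref{eq:family} with $1\le m\le c_0n$, and take the points and the partition just defined.
\begin{enumerate}
\item[(a)] There is a diagonal scaling, independent of $s$, after which $\kappa_2(G(s))\le\chi\le12\,n^3\Delta^{1/2}$ for all $s\in\ii\R$.
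\item[(b)] If $\tau=\max_k|\delta_k|\le c/\log^2n$, then the noisy Loewner model is asymptotically stable and
\[
\sup_{s\in\ii\R}\frac{|\tH(s)-H(s)|}{|H(s)|}\le C\tau\log n.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Define the polynomials of degree $n$
\[
\alpha(\zeta)=R(\zeta)-\ii\zeta^nR(1/\zeta),\qquad\beta(\zeta)=R(\zeta)+\ii\zeta^nR(1/\zeta).
\]
On $\T$, we have $\alpha=\zeta^n\overline R\,(e^{\ii\Phi}-\ii)$ and $\beta=\zeta^n\overline R\,(e^{\ii\Phi}+\ii)$. So their zeros are the $x_i$ and the $y_j$, respectively, and
\begin{equation}\label{eq:derivs}
|\alpha'(x_i)|\ge\tfrac n2|R(x_i)|,\qquad|\beta'(y_j)|\ge\tfrac n2|R(y_j)|.
\end{equation}

(a) By \eqref{eq:cayley}, we may work with $\Gamma$. Set $D_1=\diag(\alpha'(x_i))^{-1}$ and $D_2=\diag(\beta'(y_j))^{-1}$. Because $\alpha\beta=R^2+\zeta^{2n}R(1/\zeta)^2$ and $2dm\le n$, we have $R^2/(\alpha\beta)=1+O(\zeta^n)$ at the origin. In Lemma~\ref{lem:hankel}, it follows that
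\begin{equation}\label{eq:moments}
h_{n-1}=w,\qquad h_{n-2}=-1,\qquad h_k=0\ \text{ otherwise}.
\end{equation}
With its columns reversed, the Hankel matrix is $wI$ minus a nilpotent shift, so its inverse has norm at most $n$. Since $\|X\|,\|Y\|\le n$, equation \eqref{eq:hankel} gives $\|(D_1\Gamma D_2)^{-1}\|\le n^3$.

Next, $|x_i-y_j|\ge4/(3n)$ and $|g|\le2|R|^2$ on $\T$. Together with \eqref{eq:derivs}, this shows
\[
\frac{\max\{|g(x_i)|,|g(y_j)|\}}{|\alpha'(x_i)\beta'(y_j)|\,|x_i-y_j|}\le\frac{6\lambda^m}n.
\]
The scaled versions of $F_E$ and $F_A$ thus have norm at most $6\lambda^m$, which proves (a).

(b) Denote the $2n$ points on $\T$ by $t_1,\dots,t_{2n}$. Consider the space
\[
\mathcal W=\{U/(\zeta^nR^2):U\text{ a polynomial of degree at most }2n-1\}
\]
with the maximum norm $\|\cdot\|_\T$ on $\T$. With $\Omega=\alpha\beta/(\zeta^nR^2)$, the Lagrange basis of $\mathcal W$ at these points is
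\[
l_k(\zeta)=\frac{\Omega(\zeta)}{\Omega'(t_k)(\zeta-t_k)}.
\]
On $\T$, we have $\Omega=2(\overline R/R)\cos\Phi$, and hence $|\Omega'(t_k)|\ge n$. If $\zeta\in\T$ has angular distance $\omega_k$ from $t_k$, then $|\cos\Phi|\le\min\{1,3n\omega_k/2\}$ and $|\zeta-t_k|\ge2\omega_k/\pi$. Therefore $|l_k(\zeta)|\le\pi\min\{3/2,1/(n\omega_k)\}$. Since the points are separated by $2\pi/(3n)$,
\[
\Lambda:=\max_{\zeta\in\T}\sum_k|l_k(\zeta)|\le C\log n.
\]

For $f\in\mathcal W$, let $\mathcal Sf$ be the principal part of $f$ at the origin. The function $f$ has no other pole in the closed unit disc, so $\mathcal Sf$ consists of the Fourier modes $-n,\dots,-1$ of $f$. The standard bound on the Dirichlet kernel gives $\|\mathcal Sf\|_\T\le\Sigma\|f\|_\T$ with $1\le\Sigma\le C\log n$. Moreover, $f-\mathcal Sf=P/R^2$ for a polynomial $P$ of degree at most $n-1$, because $\deg R^2\le n-1$.

Choose the constant $c$ so that $\tau\Lambda\Sigma\le1/8$. The affine map
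\[
f\mapsto\sum_k\delta_k\big(1-(\mathcal Sf)(t_k)\big)l_k
\]
is then a contraction of $\mathcal W$. Its fixed point $f$ satisfies $\|f\|_\T\le2\tau\Lambda\le1/4$ and $\|\mathcal Sf\|_\T\le1/4$. Define
\[
\widetilde\Psi=\Psi\left(1+\frac f{1-\mathcal Sf}\right)=\frac{R^2+P}{\zeta^n(1-\mathcal Sf)}.
\]
The fixed-point equation says that $\widetilde\Psi(t_k)=\Psi(t_k)(1+\delta_k)$ for all $k$.

The denominator of $\widetilde\Psi$ is a monic polynomial of degree $n$. By Rouch\'e's theorem, all its zeros lie in the open unit disc. The numerator has degree at most $n-1$. It has no zeros in the closed unit disc, because $|P/R^2|\le1/2$ on $\T$. Since $1/(z-1)=(\zeta-1)/2$, the function $\widetilde\Psi(\zeta(z))/(z-1)$ is strictly proper of order exactly $n$, with all poles in the open left half-plane. It takes the noisy values at the interpolation points. By Section~\ref{sec:loewner}, the noisy Loewner model is a minimal realization of it and is therefore asymptotically stable. On the imaginary axis, $|\tH/H-1|=|f|/|1-\mathcal Sf|\le3\tau\Lambda$, which proves (b).
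\end{proof}

\begin{corollary}\label{cor:gauss}
In the setting of Theorem~\ref{thm:upper}, consider Gaussian noise with $\sigma\le c/(\sqrt n\log^2n)$. With probability at least $1-4e^{-n/2}$, the noisy Loewner model is asymptotically stable and
\[
|\tH(s)-H(s)|\le C\sigma\sqrt n\,(\log n)\,|H(s)|\qquad\text{for all }s\in\ii\R\text{ simultaneously}.
\]
On this event, the relative $\mathcal H_2$ and $\mathcal H_\infty$ errors are also at most $C\sigma\sqrt n\log n$.
\end{corollary}

\begin{proof}
We have $|\epsilon_k|>\sqrt{2n}$ with probability $e^{-n}$, and $2ne^{-n}\le4e^{-n/2}$. On the event that $|\epsilon_k|\le\sqrt{2n}$ for all $k$, apply Theorem~\ref{thm:upper}(b) with $\tau\le\sigma\sqrt{2n}$.
\end{proof}

\subsection{Remarks on Theorems~\ref{thm:lower} and~\ref{thm:upper}}
First, the two theorems determine the optimal condition number for every system in the family \eqref{eq:family}. It equals $\Delta^{1/2}$ up to powers of $n$ if $m=O(\sqrt n)$. It equals $\Delta^{1/2+o(1)}$ if $m/\log n\to\infty$ and $m/n\to0$. We do not know the exact exponential rate for a fixed ratio $m/n$, and we have not optimized the powers of $n$.

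Second, these systems cannot be approximated in the relative sense by models of lower order. Let $H_r$ be rational with $\sup_{\ii\R}|H_r/H-1|<1$. As a function of $\zeta$, the product $(z-1)H_r$ then has the same winding number $-n$ on $\T$ as $\Psi$. Hence $H_r$ has at least $n$ poles.

Third, Theorem~\ref{thm:lower} needs the restriction to points on the imaginary axis, that is, to frequency-response measurements. Fix $s$, and let $x_1,\dots,x_n\in\C$ be the solutions of $g(\zeta)=t$ for a generic $t$. As $y_i\to x_i$, the matrix $\Gamma$ tends to $\diag(g'(x_i))$, and $\kappa_*(\Gamma)$ tends to $1$.

Fourth, Theorem~\ref{thm:lower} needs the restriction to diagonal scalings. At the points of Theorem~\ref{thm:upper}, equations \eqref{eq:hankel} and \eqref{eq:moments} give full transformations, depending only on the points, after which the condition number is at most $2n$ for all $s\in\ii\R$. Such transformations do not commute with the diagonal noise matrices on which \eqref{eq:DP} is based. They also cannot undo the perturbations of Corollary~\ref{cor:lower}(c) once the Loewner matrices have been formed.

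\section{Example}
This section specializes the results to $p(\zeta)=1-\zeta/2$. All statements follow from the theorems above; no numerical experiments are reported.

\subsection{Problem setup}
For this polynomial, $\lambda=3$ and $\Delta=9^m$, and
\[
H(s)=4^{-m}\,\frac{(s-1)^{n-1-2m}(s-3)^{2m}}{(s+1)^n}.
\]
The points of Section~\ref{sec:design} are $\ii\omega_k$, where
\[
2(n-m)\arctan\omega_k+2m\arctan(\omega_k/3)=\big(k-\tfrac12\big)\pi,\qquad k=1-n,\dots,n.
\]
They are partitioned by the parity of $k$.

\subsection{Results}
Take $m=\lfloor\eta n\rfloor$, with a fixed $\eta\in(0,c_0]$ so small that $e^{C\eta}\le3/2$ for the constant $C$ in \eqref{eq:lower}. For every choice of frequencies, partition, and diagonal scaling, and at every $s\in\ii\R$,
\[
\kappa_2(s\widehat E-\widehat A)\ge c\,n^{-5/2}\,2^{\eta n}.
\]
Condition \eqref{eq:DP} therefore never admits more than $\sigma=O(n^22^{-\eta n})$. At the frequencies $\omega_k$, Corollary~\ref{cor:gauss} gives stability and an error linear in $\sigma$, with the same probability as in \cite{DP}, for all $\sigma\le c/(\sqrt n\log^2n)$.

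\begin{thebibliography}{99}

\bibitem{AA} A.~C. Antoulas and B.~D.~O. Anderson. On the scalar rational interpolation problem. \emph{IMA J. Math. Control Inform.}, 3:61--88, 1986.

\bibitem{Bau} F.~L. Bauer. Optimally scaled matrices. \emph{Numer. Math.}, 5:73--87, 1963.

\bibitem{Bec} B.~Beckermann. The condition number of real Vandermonde, Krylov and positive definite Hankel matrices. \emph{Numer. Math.}, 85:553--577, 2000.

\bibitem{BT} B.~Beckermann and A.~Townsend. On the singular values of matrices with displacement structure. \emph{SIAM J. Matrix Anal. Appl.}, 38:1227--1248, 2017.

\bibitem{DP} Z.~Drma\v{c} and B.~Peherstorfer. Learning low-dimensional dynamical-system models from noisy frequency-response data with Loewner rational interpolation. arXiv:1910.00110, 2019.

\bibitem{EI} M.~Embree and A.~C. Ionita. Pseudospectra of Loewner matrix pencils. arXiv:1910.12153, 2019.

\bibitem{Fie} M.~Fiedler. Hankel and Loewner matrices. \emph{Linear Algebra Appl.}, 58:75--95, 1984.

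\bibitem{FNTB} S.-I. Filip, Y.~Nakatsukasa, L.~N. Trefethen, and B.~Beckermann. Rational minimax approximation via adaptive barycentric representations. arXiv:1705.10132, 2017.

\bibitem{GR} L.~Greengard and V.~Rokhlin. A fast algorithm for particle simulations. \emph{J. Comput. Phys.}, 73:325--348, 1987.

\bibitem{Ion} A.~C. Ionita. \emph{Lagrange rational interpolation and its applications to approximation of large-scale dynamical systems}. PhD thesis, Rice University, 2013.

\bibitem{KG} P.~Kergus and I.~V. Gosea. Data-driven approximation and reduction from noisy data in matrix pencil frameworks. arXiv:2202.09568, 2022.

\bibitem{MA} A.~J. Mayo and A.~C. Antoulas. A framework for the solution of the generalized realization problem. \emph{Linear Algebra Appl.}, 425:634--662, 2007.

\bibitem{OP} W.~Oettli and W.~Prager. Compatibility of approximate solution of linear equations with given error bounds for coefficients and right-hand sides. \emph{Numer. Math.}, 6:405--409, 1964.

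\bibitem{Pan} V.~Y. Pan. How bad are Vandermonde matrices? \emph{SIAM J. Matrix Anal. Appl.}, 37:676--694, 2016.

\bibitem{Rum} S.~M. Rump. Ill-conditioned matrices are componentwise near to singularity. \emph{SIAM Rev.}, 41:102--112, 1999.

\bibitem{ZGA} Q.~Zhang, I.~V. Gosea, and A.~C. Antoulas. Factorization of the Loewner matrix pencil and its consequences. arXiv:2103.09674, 2021.

\end{thebibliography}
\end{document}
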